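\documentclass{article}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{How Many Collaborators Can One Classifier Overfit?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Qiao (2018) showed that $n$ users, an $\eta$ fraction of whom may be adversarial, can learn a class of VC-dimension $d = \Omega(n)$ from $O(\eta n + \ln n)$ times as many samples as one user needs. We give a short proof of his full sample complexity bound, in which the only cited result is Sauer's lemma. The proof counts the users for whom a classifier can be perfect on the training set and poor on the validation set. The same count shows that the bound is attainable with $O(n^2)$ calls to a consistency oracle.
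\end{abstract}

\section{Introduction}
Imagine a mail provider that trains spam filters on messages labeled by its customers. Each customer receives a different mix of mail and expects a filter that works on that mix. Pooling the labels should save a great deal of effort, but a few of the accounts belong to spammers, who label messages in whatever way does the most harm.

The \emph{Robust Collaborative Learning} model of \citet{qiao2018} describes this situation. Serving each of $n$ users separately costs about $n$ times as many samples as serving one. The main theorem of \cite{qiao2018} reduces this \emph{overhead} to $O(\eta n + \ln n)$, where $\eta$ bounds the fraction of adversaries.

The algorithm behind that theorem repeatedly trains a classifier and validates it on each user. To prove that many users pass validation, the analysis takes an indirect route. It relates the training sets to samples from mixtures of the users' distributions, bounds the error on a mixture, deduces bounds for individual users, and then returns to samples to predict the outcome of validation. Yet the starting point and the conclusion both concern only data that the algorithm has drawn. This raises a question: \emph{can we go from the training sets to the validation sets in one step?}

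\subsection{Model and Preliminaries}
We use the model of \cite{qiao2018} unchanged. A class $\F$ of binary functions on $\X$ has VC-dimension $d \ge 1$ and contains an unknown target $f^*$.\footnote{We make the customary measurability assumptions of VC theory.} The learner reaches $\F$ through an oracle $\O_{\F}$, which returns a member of $\F$ consistent with a given set of labeled examples, or $\bot$ if there is none.

User $i \in [n]$ has a distribution $\D_i$ on $\X$, and we write $\err_{\D_i}(f) = \Pr_{x \sim \D_i}[f(x) \ne f^*(x)]$. Asked for a sample, a \emph{truthful} user returns $(x, f^*(x))$ for a fresh draw $x \sim \D_i$. An \emph{adversarial} user returns any labeled example. The adversaries may collude, and they may see all the samples drawn so far.

\begin{definition}[$(\eps, \delta, \eta)$-learning]
An $(\eps, \delta, \eta)$-learning algorithm outputs classifiers $f_1, \ldots, f_n$ with the following guarantee. If at most $\eta n$ users are adversarial, then with probability at least $1 - \delta$, all truthful users $i$ have $\err_{\D_i}(f_i) < \eps$.
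\end{definition}

The \emph{sample complexity} of an algorithm is the expected number of samples that it requests, in the worst case. Its \emph{overhead} is this number at $\eps = \delta = 0.1$, divided by the $\Theta(d)$ samples needed by a single truthful user. We write $\log$ for $\log_2$. Our proof quotes one result.

\begin{lemma}[Sauer's lemma \cite{sauer1972,blumer1989}]\label{lem:sauer}
On any sequence of $m \ge d$ points, the functions in $\F$ produce at most $(em/d)^d$ different labelings.
\end{lemma}

\subsection{Our Results}
\paragraph{Counting overfitted users is enough.}
In Section~\ref{sec:upper}, we prove the sample complexity bound of \cite[Theorem~3.4]{qiao2018} for all $\eps$, $\delta$ and $\eta$, using an algorithm that consists of one doubling loop. Let $M$ be roughly the number of samples that one user needs, and let $k$ be the number of adversaries. When each user supplies $s$ training and $s$ validation samples, a random swap of the two shows that no classifier overfits $M/s$ truthful users. Hence at most $2k + M/s$ users fail validation, and the next round costs $O(ks + M)$ samples. As $s$ doubles from at least $M/n$ up to $M$, these costs add up to $O((k + \log n)M)$.

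\paragraph{The same count gives oracle efficiency.}
In Section~\ref{sec:discussion}, we change one line of the algorithm and obtain the same sample complexity with $O(n^2)$ calls to $\O_{\F}$. This disproves a tradeoff conjectured in \cite{qiao2018}. The proof of the main theorem does not depend on that section.

\section{Related Work}\label{sec:related}
The closest work is that of \citet{qiao2018}, which contains the only earlier proof of the theorem that we know. From it we take the search for a classifier consistent with most users, the union bound over sets of users, and the idea of serving the last users separately. The pattern of training, validating and retiring users is due to \citet{blum2017}, who treated the case $\eta = 0$. The lower bounds in these two papers, which we do not revisit, show that the overhead is optimal when $n = \Theta(d)$.

The proof in \cite{qiao2018} establishes progress in four steps: (1) the PAC theorem, applied to the mixture of every set of truthful users; (2) a coupling, justified by a balls-into-bins estimate, that embeds mixture samples in the training sets; (3) an averaging argument that passes from a mixture to its components; and (4) a Chernoff bound showing that accurate classifiers pass validation. Lemma~\ref{lem:overfit} replaces all four, and its proof is just the swapping step that already lies inside the classical proof of (1). We also have no need to keep the adversaries a small minority of the active users.

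The swapping argument is due to \citet{vapnik1971}, and we use it in the form given by \citet{haussler1987} and \citet{blumer1989}. \citet{baxter2000} swaps within each of several distributions, as we do. Treating the second sample as an actual test set is familiar from transductive bounds; see, e.g., \cite{blumlangford2003}. Our contribution is the observation that this argument directly bounds the number of surviving users, together with a schedule under which that bound suffices.

Later work on collaborative learning addresses other models. \citet{chen2018} and \citet{nguyen2018} learn one common classifier for truthful users. \citet{deng2024} allow several labeling functions, and \citet{hanashiro2026} allow bounded label noise. The last two papers build on the algorithm of \cite{blum2017} and assume that every user samples from a fixed distribution.

\section{A Doubling Algorithm}\label{sec:upper}
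In this section, we state the algorithm, prove two facts about a single round, and add up the cost of the rounds.

\subsection{Algorithm}
Define
\[
\ell = \log\frac{2n}{\delta}, \qquad L = \frac{16\ell}{\eps}, \qquad D = \frac{8d}{\eps}\log\frac{16e}{\eps}.
\]
Let $M$ be the smallest power of two that is at least $\max\{L, D\}$, and let $s_0$ be the smallest power of two that is at least $\max\{L, M/n\}$. The rounds are indexed by their sample sizes $s = s_0, 2s_0, \ldots, M$, so there are at most $1 + \log n \le n$ of them.

In round $s$, every \emph{active} user $i$ supplies a training set $S_i$ and a validation set $V_i$, each a sequence of $s$ samples. We say that
\begin{itemize}
\item $f$ \emph{fits} user $i$ if it makes no mistakes on $S_i$;
\item user $i$ \emph{accepts} $f$ if it makes at most $\eps s/2$ mistakes on $V_i$;
\item $f$ \emph{overfits} user $i$ if it fits user $i$ but is not accepted by user $i$.
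\end{itemize}

\begin{algorithm}[H]
\caption{Robust Collaborative Learning by Doubling}
\label{alg:main}
\KwIn{Parameters $n$, $d$, $\eps$, $\delta$.}
$G \gets [n]$ \tcp*{the active users}
\For{$s = s_0, 2s_0, 4s_0, \ldots, M$}{
  Draw a training set $S_i$ of size $s$ from each $i \in G$\;
  \eIf{$s < M$}{
    Find $\hat f \in \F$ that fits as many users in $G$ as possible, and set $f_i \gets \hat f$ for each $i \in G$\;
  }{
    Set $f_i \gets \O_{\F}(S_i)$ for each $i \in G$ (any member of $\F$ if the answer is $\bot$)\;
  }
  Draw a validation set $V_i$ of size $s$ from each $i \in G$\;
  Remove from $G$ every user $i$ who accepts $f_i$\;
}
\Return $f_1, \ldots, f_n$\;
\end{algorithm}

As in \cite{qiao2018}, $\hat f$ can be found by calling $\O_{\F}$ on $\bigcup_{i \in H} S_i$ for the subsets $H$ of $G$.

\subsection{Analysis of a Round}
Fix a round $s$ and condition on everything that precedes it. This determines $G$, so the samples that truthful users supply in the round are independent draws from their distributions, whatever the adversaries do.

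\begin{lemma}\label{lem:overfit}
Except with probability at most $2^{-3\ell}$, every $f \in \F$ overfits fewer than $M/s$ truthful users in $G$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:overfit}]
Fix a set $H \subseteq G$ of $M/s$ truthful users. For each $i \in H$ and $j \in [s]$, pair the $j$-th sample of $S_i$ with the $j$-th sample of $V_i$. For each of these $M$ pairs, toss an independent fair coin to decide whether its two members trade places. This leaves the joint distribution of the samples unchanged. We may therefore fix the $2M$ samples and bound the probability, over the coins alone, that some $f \in \F$ overfits every user in $H$.

By Lemma~\ref{lem:sauer}, there are at most $(2eM/d)^d$ possibilities for the set of mistakes that $f \in \F$ makes among the $2M$ samples. For $f$ to overfit all of $H$, this set must have more than $|H| \cdot \eps s/2 = \eps M/2$ members, and all of them must land in validation sets. That is impossible if two of them form a pair. Otherwise they are placed by different coins, and it has probability at most $2^{-\eps M/2}$.

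A union bound over $H$ and over the sets of mistakes bounds the failure probability by
\[
n^{M/s} \cdot \left(\frac{2eM}{d}\right)^d \cdot 2^{-\eps M/2}
\;\le\; 2^{\eps M/16} \cdot 2^{\eps M/4} \cdot 2^{-\eps M/2}
\;=\; 2^{-3\eps M/16} \;\le\; 2^{-3\ell}.
\]
The bound on the first factor and the last step use $M \ge s \ge 16\ell/\eps$ and $\log n \le \ell$. For the second factor, $\log x \le x$ and $M \ge D$ give
\[
d\log\frac{2eM}{d} = d\log\frac{\eps M}{8d} + d\log\frac{16e}{\eps} \le \frac{\eps M}{8} + \frac{\eps M}{8}. \qedhere
\]
\end{proof}

The next lemma is the usual lower-tail Chernoff bound. It is the only estimate that involves the true error of a classifier.

\begin{lemma}\label{lem:accept}
For each truthful $i \in G$, the probability that $\err_{\D_i}(f_i) \ge \eps$ and user $i$ accepts $f_i$ is at most $2^{-3\ell}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:accept}]
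Condition on $f_i$, which is chosen before $V_i$ is drawn, and suppose that $p = \err_{\D_i}(f_i) \ge \eps$. The number $Z$ of its mistakes on $V_i$ is binomial with parameters $s$ and $p$. Markov's inequality for $2^{-Z}$ gives
\[
\Pr[Z \le \eps s/2] \le 2^{\eps s/2}(1 - p/2)^s \le (2/e)^{\eps s/2} \le (2/e)^{8\ell} \le 2^{-3\ell}. \qedhere
\]
\end{proof}

\subsection{Correctness and Sample Complexity}
The two lemmas yield the bound of \cite[Theorem~3.4]{qiao2018}.\footnote{The factors of $2$ inside the logarithms are implicit in \cite{qiao2018}. They only keep the logarithms from vanishing in boundary cases such as $n = 1$.}

\begin{theorem}\label{thm:upper}
Let $\eps, \delta \in (0, 1]$ and $\eta \in [0, 1]$. Algorithm~\ref{alg:main} is an $(\eps, \delta, \eta)$-learning algorithm, and the number of samples that it draws is
\begin{equation}\label{eq:bound}
O\left(\frac{d\ln(2/\eps)}{\eps}\bigl(\eta n + \ln(2n)\bigr) + \frac{n\ln(2n/\delta)}{\eps}\right),
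\end{equation}
both in expectation and with probability at least $1 - \delta$. If the learner is given $\eta$, the bound can be enforced on every run.
\end{theorem}

For constant $\eps$ and $\delta$ and $2 \le n = O(d)$, the bound is $O(d(\eta n + \ln n))$, so the overhead is $O(\eta n + \ln n)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k \le \eta n$ be the number of adversaries. Call a run \emph{good} if none of the exceptional events of Lemmas \ref{lem:overfit}~and~\ref{lem:accept} occurs. There are at most $n$ rounds, each with at most $n + 1$ such events, so a run is bad with probability at most $n(n+1)2^{-3\ell} \le \delta/(4n)$. Consider a good run.

In the last round we have $M/s = 1$, so no truthful user is overfitted. A truthful user who is still active then receives a classifier that fits him, since $f^*$ is one, and he therefore accepts it. Thus every truthful user $i$ accepts his output $f_i$ in some round. As the run is good, $\err_{\D_i}(f_i) < \eps$.

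To count the samples, consider a user who remains active after a round $s < M$. There are three possibilities.
\begin{itemize}
\item He is adversarial. There are at most $k$ such users.
\item He is not fitted by $\hat f$. There are at most $k$ such users, because $f^*$ fits all but at most $k$ active users and $\hat f$ fits at least as many.
\item He is truthful and overfitted by $\hat f$. There are fewer than $M/s$ such users.
\end{itemize}
So at most $2k + M/s$ users enter round $2s$. Each supplies $4s$ samples, and the round costs at most $8ks + 4M$. The first round costs $2ns_0 \le 4nL + 4M$. There are at most $\log n$ values $s < M$, and their sum is less than $M$. The total is therefore at most
\[
B(k) = 4nL + 4M(2k + 1 + \log n).
\]
Since $M \le 2(L + D)$ and $2k + 1 + \log n \le 3n$, we have $B(k) \le 28nL + 8D(2k + \log(2n))$, which is within~\eqref{eq:bound}.

No run draws more than $4nM$ samples, so bad runs add at most $M \le B(k)$ to the expectation. Finally, a learner who knows $\eta$ can stop, with arbitrary outputs, rather than exceed $B(\eta n)$ samples. This affects no good run.
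\end{proof}

\section{Discussion: Is Exhaustive Search Necessary?}\label{sec:discussion}
Finding $\hat f$ may take exponentially many calls to $\O_{\F}$. \citet[Conjecture~5.1]{qiao2018} conjectured that polynomially many calls cannot give an $O(n^{\beta})$ overhead when $\eta = \Omega(n^{\alpha})$, for any $\alpha > -1$ and $\beta < 1$. However, Lemma~\ref{lem:overfit} holds for all classifiers at once, so a round may use several classifiers, each found by a small search.

\begin{proposition}\label{prop:efficient}
There is an $(\eps, \delta, \eta)$-learning algorithm that, given $\eta$, satisfies the sample bound~\eqref{eq:bound} and makes $O(n^2)$ calls to $\O_{\F}$.
\end{proposition}

Taking $\eta = n^{-1/2}$ and $n = O(d)$ gives an $O(\sqrt{n})$ overhead. The conjecture thus fails in the regime $n = O(d)$, where the overhead bounds of \cite{qiao2018} are stated.

\begin{proof}[Proof of Proposition~\ref{prop:efficient}]
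Let $K = \lfloor \eta n \rfloor + 1$, $b = \lceil \log(2n) \rceil$ and $q = \lceil 8K/b \rceil$, so that $q\log n \le 8K + \log n$. In each round $s < M$, split $G$ into $8K$ possibly empty \emph{blocks} of at most $\lceil |G|/(8K) \rceil$ users, and split the blocks into $q$ \emph{teams} of at most $b$ blocks. In place of $\hat f$, the users of each team receive a classifier in $\F$ that fits as many entire blocks of that team as possible. Trying all subsets of a team's blocks takes at most $2^b \le 4n$ calls. The whole run makes at most $4nq\log n + n = O(n^2)$ calls.

Both lemmas and the proof of correctness apply unchanged. Consider a good run, and let $g_s$ be the number of users entering round $s$. Comparison with $f^*$ shows that, in each team, the number of blocks left unfitted is at most the number of blocks containing an adversary. Hence at most $2K$ blocks in all are of either kind, and they hold at most $g_s/4 + 2K$ users. Every other survivor is truthful and is overfitted by one of the $q$ classifiers. Therefore
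\[
g_{2s} \le g_s/4 + 2K + qM/s.
\]
The cost $c_s = 2sg_s$ of round $s$ then satisfies $c_{2s} \le c_s/2 + 8Ks + 4qM$. Summing over $s < M$, the total cost $C$ satisfies $C \le c_{s_0} + C/2 + 8KM + 4qM\log n$. It follows that $C = O(nL + M(K + \log n)) = O(B(\eta n))$. Bad runs are handled as in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
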